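# 3D Phase Retrieval beyond the 1/T Rate via Curved and Restarted Wirtinger Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reconstructing a 3D object from ptychographic data leads to a loss that is neither convex nor smooth. Fabian, Haldar, Leahy and Soltanolkotabi showed that their 3D-AWF iteration, without momentum, reaches an $\epsilon$-stationary point in $O(\epsilon^{-2})$ steps. We supplement the iteration with high-order curved steps. For the same stationarity measure and exact total variation regularization, the expected cost drops to $O(\log^3(1/\epsilon))$ operations. The bound is uniform over all probes, angles, noise vectors and starting points, however degenerate. Its constant depends on the problem size and is not explicit. We also give a restarted momentum method with explicit constants. For any convex regularizer, it reduces a standard, weaker criticality measure to $\epsilon$ in $O(\epsilon^{-7/4})$ gradient and proximal steps.

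---

X-ray ptychographic tomography images the interior of specimens such as integrated circuits from the magnitudes of diffraction patterns. Fabian et al. [1] fit the refractive index directly to these magnitudes, using an exponential propagation model and a total variation (TV) penalty. Their method, 3D Accelerated Wirtinger Flow (3D-AWF), extends [2]. Their main theorem bounds the smallest squared step among $T$ iterations by $O(1/T)$ when the momentum is set to zero. The same rate holds for blind ptychography [3].

Faster rates have so far depended on the instance. The Kurdyka–Łojasiewicz method [4, 5] gives linear convergence when the Łojasiewicz exponent is at most $1/2$, and a polynomial rate otherwise. Nondegeneracy is typical for semialgebraic problems [6], and nearly linear convergence is possible under fourth-order growth [7], but neither result covers arbitrary data. Polynomial approximation combined with real algebraic geometry [8] does cover arbitrary data, and even approximates the global minimum. Its cost bound, however, is a power of $\log(1/\epsilon)$ whose exponent grows with the number of voxels.

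Among dimension-free bounds, $\epsilon^{-7/4}$ is attainable for smooth unconstrained problems [9, 10, 11]. Barrier methods give related results for bound constraints [12]. With a general convex regularizer the first-order bound has remained $\epsilon^{-2}$, including in the recent work [13]. Hamaguchi, Marumo and Takeda [14] proved that, in unrestricted dimension, no deterministic first-order method can improve this bound for the stationarity measure of [1], even when the smooth term is quadratic.

In this paper we go past $\epsilon^{-2}$ in two ways that are compatible with this obstruction. Our main result keeps the measure of [1] and lets the constant depend on the problem size. It gives cost $\log^3(1/\epsilon)$, with an exponent independent of both the dimension and the degeneracy. Our second result keeps the cost of an iteration, allows any convex regularizer, and uses the criticality measure of [15].

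## 1 The phaseless imaging model

### 1.1 From the object to the measurements

The object is $x\in\mathbb C^N$. We identify $\mathbb C^N$ with $\mathbb R^d$, $d=2N$. Let $T_\ell\in\mathbb R_+^{P\times N}$ be the projection at angle $\ell=1,\dots,L$. The exit waves and the far field are
$$g_\ell(x)=\exp(B_\ell x),\qquad B_\ell=\tfrac{2\pi i}{\lambda}T_\ell,\qquad Z(x)=(Ag_\ell(x))_{\ell\le L}\in\mathbb C^M .$$
Here $A$ multiplies by the probes $p_k$ and applies unitary Fourier transforms, so $A^HA=\sum_k\operatorname{diag}(|p_k|^2)$. We write $\lambda_{\max}=\|A^HA\|$ and let $B$ be the stack of the $B_\ell$. The measured magnitudes $y=(y_\ell)\in\mathbb R_+^M$ are arbitrary.

### 1.2 Admissible objects

The proof in [1] uses the passivity bound $\|g_\ell\|_\infty\le1$ along the iterates. We enforce it by restricting the refractive index to a box
$$\mathcal C=\{x:\ |\operatorname{Re}x_j|\le R,\ 0\le \operatorname{Im}x_j\le R\ \text{ for all } j\},\qquad R>0 .$$

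## 2 Reconstruction via curved and restarted 3D-AWF

We minimize $F=\mathcal L+h$, where
$$\mathcal L(x)=\big\||Z(x)|-y\big\|^2,\qquad h(x)=\sum_{e=1}^E\|D_ex\|+\iota_{\mathcal C}(x).\tag{2.1}$$
The $D_e$ are arbitrary matrices and $\iota_{\mathcal C}$ is the convex indicator of $\mathcal C$. Weighted differences of neighboring voxels give the TV penalty of [1].

We use the real gradient, which is twice the Wirtinger gradient. The *plain update* is
$$S(x)=\operatorname{prox}_{\mu h}(x-\mu\nabla\mathcal L(x)),\qquad \nabla\mathcal L=2\sum_\ell B_\ell^H\operatorname{diag}(\bar g_\ell)A^H\big(Ag_\ell-y_\ell\odot\operatorname{sgn}(Ag_\ell)\big).$$
Throughout, the step size $\mu>0$ satisfies $\mu\Gamma_0\le1$, where
$$\Gamma_0=2\sum_\ell\|B_\ell\|^2\big(2\lambda_{\max}+\sqrt{\lambda_{\max}}\,\|y_\ell\|\big).$$
The quantity bounded in [1] is $\|S(x)-x\|$.

### 2.1 Curved steps

Plain updates are slow in flat, curved valleys. We cross such valleys on a smoothed loss. Let $u\mapsto x(u)$ be the coordinatewise affine bijection from $[-1,1]^d$ to $\mathcal C$, with inverse $u(x)$. On $\Omega=(-1,1)^d$ define, with $x=x(u)$,
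$$\Psi_{t,a}(u)=\sum_m\Big(\sqrt{|Z_m(x)|^2+t^2}-y_m\Big)^2+\sum_e\sqrt{\|D_ex\|^2+t^2}+\sum_j\frac{t^2}{1-u_j^2}+\langle a,u\rangle .$$

Fix $k$ and split $u=(w,s,z)$, where $w$ holds the first $k-1$ coordinates and $s=u_k$. The block $z$ is frozen and often omitted. For a function $\Phi$ of the above form put $G=\nabla_w\Phi$. A *curved step* of order $n$ and tolerance $\zeta$ follows the curve $G=0$:

1. Apply $\lceil\log_2n\rceil+1$ Newton steps to $G(\cdot,s)=0$, starting from $w$. Call the result $w'$.
2. Compute the Taylor polynomial $\pi(\sigma)$ of degree $n$ of the solution of $G(\omega(\sigma),s+\sigma)=G(w',s)$, $\omega(0)=w'$.
3. Form the candidates $(\pi(\sigma),s+\sigma)$ for $\sigma=\pm2^{-i}$, $0\le i\le n$. Keep those in $\Omega$ with $\|G\|\le\zeta$. Move to a point of least $\Phi$ among these and $u$.

If step 1 or 2 meets a singular matrix or leaves $\Omega$, the point stays at $u$. For $k=1$ the curved step is a line search.

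**Algorithm 1: $\mathrm{Descend}_k(\Psi,u,\delta)$.** If $k=0$, return $u$. Otherwise set $\eta=\delta^{9d+21}$ and $n=\lceil14\log_2(1/\eta)\rceil$. Draw $b$ uniformly from $[0,\delta^2]^{k-1}$ and put $\Phi=\Psi-\langle b,w\rangle$. Repeat the following *round*.

1. Set $u\leftarrow\mathrm{Descend}_{k-1}(\Phi,u,\eta^{10})$.
2. Take $n$ curved steps of order $n$ and tolerance $\eta^{10}$. Before the first step and after every step, return $u$ if $|\partial_s\Phi(u)|\le\delta/2$.
3. Set $s\leftarrow s-\delta^9\operatorname{sign}\partial_s\Phi(u)$.

**Algorithm 2: Curved 3D-AWF.** Run two threads from $x=x_0$, alternating their operations, until one returns.

- *Plain thread.* Iterate $x\leftarrow S(x)$, and return $x$ once $\|S(x)-x\|\le\epsilon$.
- *Curved thread.* Put $t=\epsilon^3$ and repeat the following. Compute $u=\mathrm{Descend}_d(\Psi_{t,0},(1-t)u(x),t)$. Let $x'$ be whichever of $x$ and $x(u)$ has smaller $F$. Return $x'$ if $\|S(x')-x'\|\le\epsilon$, and otherwise set $x\leftarrow S(x')$. The thread is abandoned if it meets an undefined operation.

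For a positive definite quadratic, the curves $G=0$ are lines in conjugate directions. The recursion over slices is modeled on Canny's roadmaps [16] and Murty's least-index rule [17]. Power series predictors come from numerical continuation [18].

### 2.2 Restarted momentum

Now let $h$ be any proper closed convex function with domain in $\mathcal C$. We treat the missing phases as variables. For $X=(x,\theta)$ put
$$q(X)=\|Z(x)-y\odot e^{i\theta}\|^2,\qquad h(X)=h(x).$$
Then $\mathcal L(x)=\min_\theta q(x,\theta)$, and the minimum is attained at $\theta=\arg Z(x)$.

Let $0<\Gamma\le\rho$ bound the second and third derivatives of $q$, respectively, on $\mathcal C\times\mathbb R^M$. One may take $\Gamma=4\nu^2$ and $\rho=8\nu^2$ with
$$\nu=\sqrt{\lambda_{\max}}\max\{\sqrt{LP},\|B\|^3\}+\|y\|,$$
because $\nu$ bounds $Z-y\odot e^{i\theta}$ and its first three derivatives.

**Algorithm 3: Restarted 3D-AWF.** Set
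$$K=\lceil2\Gamma^{1/2}(\rho\epsilon)^{-1/4}\rceil,\qquad r=\frac{\Gamma}{5\rho K^2},\qquad\kappa=5\rho r^3,\qquad\gamma=\frac K{4\Gamma}.$$
An *epoch* from $x$ starts with $X_0=(x,\arg Z(x))$ and $V_0=0$. It iterates
$$\begin{aligned}W_j&=X_{j-1}+V_{j-1}/(2K),\\ V_j&=\operatorname{prox}_{\gamma h}\big(X_0+V_{j-1}-\gamma\nabla q(W_j)\big)-X_0,\\ X_j&=X_{j-1}+V_j/K,\end{aligned}$$
up to the first index $k$ with $\|V_k\|>r$ or $k=K$. Let $\bar W$ be the mean of $W_1,\dots,W_k$. If the object part of $X_k$ or of $\bar W$ has loss at most $F(x)-\kappa/2$, start a new epoch there. Otherwise return $\bar W$.

This scheme follows the online-to-nonconvex conversion of [11], of which [13] gives a composite version. The half-step look-ahead is as in [19], and the restart test is in the spirit of [10].

## 3 Convergence theory

An instance of (2.1) has *size at most $\Lambda$* if all dimensions, the numbers $E,R,\mu$, and the moduli of all entries of $A,B_\ell,D_e,y$ are at most $\Lambda$. No quantity is assumed to be bounded away from zero. We count exact arithmetic operations, comparisons, square roots, complex exponentials, uniform random draws and proximal maps at unit cost. Write $\Delta=F(x_0)-\min F$. The proofs are deferred to the appendices.

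**Theorem 3.1.** *For every $\Lambda$ there is a constant $C_\Lambda$ with the following property. For every instance of size at most $\Lambda$, every $x_0\in\mathcal C$ and every $\epsilon\in(0,1/2]$, Algorithm 2 returns $x\in\mathcal C$ with*
$$F(x)\le F(x_0)\qquad\text{and}\qquad\|S(x)-x\|\le\epsilon .$$
*Its expected number of operations is at most*
$$C_\Lambda\log^3(1/\epsilon).$$
*Its cost never exceeds twice that of $1+2\mu\Delta/\epsilon^2$ iterations of the plain thread.*

The expectation is over the algorithm's own draws, and the data are worst-case. Thus the guarantee of [1] is retained, while an expected budget of $T$ operations now buys accuracy $\exp(-(T/C_\Lambda)^{1/3})$. Stationary points may be degenerate or non-isolated, and they may lie on kinks of either term of $F$.

The plain iteration has no such bound. Take one voxel and one pixel, with $B=i$, $A=2\sqrt\epsilon$, $y=0$, $R=\mu=1$, $\epsilon\le1/16$ and no penalty. Then $\mathcal L=4\epsilon e^{-2\operatorname{Im}x}$. Starting from $0$, every step has length in $(\epsilon,8\epsilon]$ until $\operatorname{Im}x\ge1-\epsilon$.

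Theorem 3.1 concerns the dependence on accuracy. The constant from our proof is not explicit and is at least exponential in $N$, so we do not propose Algorithm 2 for large volumes. The next result has explicit constants. It uses the criticality measure
$$\chi(X)=\max_{\|X'-X\|\le1}\big\{\langle\nabla q(X),X-X'\rangle+h(X)-h(X')\big\},$$
the composite form of the measure in [15]. It vanishes exactly at the stationary points of $q+h$. It equals $\|\nabla q(X)\|$ when $h$ is constant on the unit ball around $X$.

**Theorem 3.2.** *Let $h$ be proper, closed and convex with domain in $\mathcal C$. Let $x_0\in\operatorname{dom}h$ and $0<\epsilon\le\Gamma^2/\rho$. Algorithm 3 returns $X=(x,\theta)$ with*
$$\chi(X)\le\epsilon\qquad\text{and}\qquad\big\|y\odot\big(Z(x)-|Z(x)|\odot e^{i\theta}\big)\big\|\le\epsilon .$$
*Up to an absolute constant, the number of gradient and proximal evaluations is at most*
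$$\Gamma^{1/2}\rho^{1/4}\Delta\,\epsilon^{-7/4}+\Gamma^{1/2}(\rho\epsilon)^{-1/4}.$$

The second inequality ties the auxiliary phases to those of the far field. If $|Z_m(x)|\ge\beta$ wherever $y_m>0$, it gives $\|\nabla_xq(X)-\nabla\mathcal L(x)\|\le2\sqrt{\lambda_{\max}}\|B\|\epsilon/\beta$.

In general $\chi\le\epsilon$ is weaker than a proximal residual of order $\epsilon$, so there is no conflict with [14]. The bound on $\chi$ uses only the two derivative bounds on $q$. For that class of functions the exponent $7/4$ is optimal for deterministic first-order methods, already without a regularizer (see [14, Table 1]). As in [1], both theorems concern stationarity and make no claim about recovering the true object.

## A Proof of Theorem 3.1

### A.1 Descent of the plain update

Fix $x\in\mathcal C$ and $\omega=\operatorname{sgn}Z(x)$. Since $y\ge0$, the smooth function
$$\|Z\|^2-2\operatorname{Re}\langle y\odot\omega,Z\rangle+\|y\|^2$$
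majorizes $\mathcal L$. At $x$ it has value $\mathcal L(x)$ and gradient $\nabla\mathcal L(x)$. Its second derivative in direction $v$ is
$$2\sum_\ell\Big[\|A(g_\ell\odot B_\ell v)\|^2+\operatorname{Re}\big\langle A^H(Ag_\ell-y_\ell\odot\omega_\ell),\,g_\ell\odot(B_\ell v)^2\big\rangle\Big].$$
On $\mathcal C$ this is at most $\Gamma_0\|v\|^2$, because $\|g_\ell\|_\infty\le1$ and $A^HA$ is diagonal. For $v=S(x)-x$, optimality of the proximal point gives $h(x+v)+\langle\nabla\mathcal L(x),v\rangle\le h(x)-\|v\|^2/\mu$. Hence
$$F(S(x))\le F(x)-\frac{\|S(x)-x\|^2}{2\mu}.\tag{A.1}$$
Both threads are therefore monotone in $F$, and the plain thread stops within $1+2\mu\Delta/\epsilon^2$ iterations. It remains to bound the expected cost.

### A.2 Two uniform geometric estimates

"Definable" means globally subanalytic. We use the following standard facts [20].

- Definable sets are closed under first-order constructions and admit definable choice.
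- The members of a definable family have a bounded number of connected components.
- The members of a definable family of univariate functions are $C^1$ and monotone between a bounded number of points.

Only finitely many choices of dimensions have size at most $\Lambda$. For each of them, $\Psi_{t,a}(u)$ is definable jointly in $u,t,a$ and the data, because the exponential is evaluated only on a bounded set. We treat the data as parameters of every family below. The constants $C,c>0$ are then independent of the data and of all tolerances, though they may change from line to line.

The first lemma is a form of the near-critical value estimates in [22, 4].

**Lemma A.1.** *Let $Y\subset\Omega$ range over a definable family, and let $\Phi=\Psi_{t,a}$ have bounded gradient on $Y$. Then $\Phi(Y)$ is a union of at most $C$ points and intervals, of total length at most*
$$C\sum_j|Y_j|\sup_Y|\partial_j\Phi|,$$
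*where $|Y_j|$ is the measure of the projection of $Y$ to coordinate $j$.*

*Proof.* Choose definably $u(v)\in Y$ with $\Phi(u(v))=v$ for $v\in\Phi(Y)$. Split $\Phi(Y)$ into at most $C$ points and intervals, so that on each interval every $u_j$ is $C^1$ and monotone. On each interval integrate the identity $1=\sum_j\partial_j\Phi(u(v))\,u_j'(v)$. ∎

The second lemma lets us cover a curve by logarithmically many analytic charts, an idea of Yomdin [23].

**Lemma A.2.** *Let $\xi_p$ be a definable family of functions from subsets of $(-1,1)$ to $[-1,1]$. There is a definable family of sets $\Sigma_p\supset\{-1,1\}$, each with at most $C$ points, with the following property. Around each $s\notin\Sigma_p$ in its domain, $\xi_p$ extends holomorphically to the disc of radius $c\operatorname{dist}(s,\Sigma_p)$, and the extension is bounded by $C$.*

*Proof.* The subanalytic preparation theorem [21] partitions the domain of $(p,s)\mapsto\xi_p(s)$ into finitely many definable cells. On each cell whose $s$-fibers are intervals,
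$$\xi_p(s)=\alpha(p)\,\tau^{\beta}\,U\big(\phi(p),\ \phi_+(p)\tau^{1/l},\ \phi_-(p)\tau^{-1/l}\big),\qquad\tau=|s-\vartheta(p)|>0 .$$
Here $\beta\in\mathbb Q$, $l\in\mathbb N$, and the functions of $p$ are definable. The argument of $U$ stays in a fixed compact set, near which $U$ is analytic and nonzero.

Let $\Sigma_p$ consist of $\pm1$ and the endpoints of all fibers. Then $\tau\ge\operatorname{dist}(s,\Sigma_p)$. On the complex disc of radius $c\tau$ around $s$, each power of $\tau$ continues holomorphically and changes by a factor $1+O(c)$. For small $c$, the argument of $U$ stays in a fixed complex neighborhood on which $U$ is holomorphic and bounded. Since $|U|$ is bounded below on the compact set, the extension is bounded by $C|\xi_p(s)|$. ∎

### A.3 Analysis of the recursion

**Proposition A.3.** *Fix $\Lambda$, $k\le d$ and $H>0$. There are $C,\delta_0>0$ such that the following holds whenever $\Psi=\Psi_{t,a}$, $t\le1$, $\|a\|\le H$, $\Psi(u)\le H$ and $0<\delta\le\min\{t,\delta_0\}$. With probability at least $1-\delta$, $\mathrm{Descend}_k(\Psi,u,\delta)$ stops within $C\log^3(1/\delta)$ operations and returns $u'\in\Omega$ with the same last $d-k$ coordinates as $u$ and*
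$$\Psi(u')\le\Psi(u)+\delta,\qquad\|(\partial_1\Psi,\dots,\partial_k\Psi)(u')\|\le\delta .$$

*Proof.* We use induction on $k$. The case $k=0$ is trivial. Constants may now depend on $H$, and we take $\delta_0$ small enough to absorb them into powers of $\delta$.

**Step 1: regularity and monotonicity.** At a point where $\Phi\le H+2$, the barrier term forces $1-u_j^2\ge ct^2$. The radicands in $\Phi$ are at least $t^2$ there, and they extend to entire functions of $u$ with uniformly bounded derivatives near $\Omega$. So $\Phi$ is holomorphic and bounded by $C$ on a complex ball of radius $ct^2$ around the point. Cauchy's estimates and $\delta\le t$ give:

> (R) On the complex ball of radius $\delta^3$ around any point of $\{\Phi\le H+2\}$, the derivatives of $\Phi$ of orders 1 to 3 have norm at most $\delta^{-7}$. The real points of this ball lie in $\Omega$.

Call the points at which the return test is made *checkpoints*. Suppose for now that all recursive calls succeed, in the sense of the induction hypothesis with $H+1$. Then every checkpoint has $\|G\|\le\eta^{10}$, and curved steps never increase $\Phi$.

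By (R), step 3 of a round lowers $\Phi$ by at least $\frac12\delta^{10}-\frac12\delta^{11}$. The next recursive call raises it by at most $\eta^{10}$. Therefore:

> (M) The values of $\Phi$ at checkpoints are nonincreasing. Values from different rounds differ by at least $\delta^{11}$.

Since $|\Phi-\Psi|\le d\delta^2$, both functions stay below $H+1$ at all checkpoints and all inputs of recursive calls. A returned point satisfies the two claimed inequalities, because $\eta^{10}+2d\delta^2+\delta/2\le\delta$. We must now bound the number of rounds.

**Step 2: the exceptional set.** Call $s$ *bad* if there is $w$ with
$$\Psi(w,s)\le H+1,\qquad\|\nabla_w\Psi(w,s)-b\|\le\eta^2,\qquad\sigma_{\min}(\nabla_w^2\Psi(w,s))\le\eta .$$
For $k=1$ no $s$ is bad. For $k>1$, fix $s$ and cover $(-1,1)^{k-1}$ by $C\eta^{1-k}$ cubes of diameter $\eta$.

Consider a cube containing a point that satisfies the first and third conditions. By Taylor's formula and (R), the $\eta^2$-neighborhood of its image under $\nabla_w\Psi$ lies in a box with one side $C\delta^{-7}\eta^2$ and $k-2$ sides $C\delta^{-7}\eta$. Summing these volumes and dividing by $\delta^{2(k-1)}$ gives
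$$\Pr(s\text{ is bad})\le C\delta^{-9(k-1)}\eta\le\delta^{21}/2 .$$
By Fubini's theorem and Markov's inequality, the bad set has measure at most $\delta^{19}$ with probability at least $1-\delta^2$. Assume this event.

For each $s$, the zeros of $G(\cdot,s)$ in $(-1,1)^{k-1}$ with invertible Jacobian are isolated. Their number is therefore at most $C$. Ordering them lexicographically defines at most $C$ definable *branches* $\xi(s)$. For $k=1$ there is a single trivial branch. Put $\varphi(s)=\Phi(\xi(s),s)$.

Apply Lemma A.2 to all coordinates of all branches, with $c\le1$, and let $\Sigma$ be the union of the resulting sets. Enlarge $\Sigma$ definably by boundedly many points so that, on each component $I$ of $(-1,1)\setminus\Sigma$:

- each branch is defined everywhere or nowhere;
- each of $\varphi'-\delta/4$ and $\varphi'+\delta/4$ has constant sign.

Let $\mathcal X$ be the union of the bad set and the $\eta$-neighborhood of $\Sigma$. Its measure is at most $2\delta^{19}$. A checkpoint is *exceptional* if $s\in\mathcal X$, and *regular* otherwise.

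Apply Lemma A.1 to the points of the slice with $s\in\mathcal X$, $\|G\|\le\eta^{10}$ and $\Psi\le H+1$. The values of $\Phi$ at exceptional checkpoints lie in at most $C$ intervals of total length at most
$$C(\eta^{10}+\delta^{-7}\delta^{19})<\delta^{11}.$$
By (M), at most $C$ rounds contain an exceptional checkpoint.

**Step 3: the curved step at a regular checkpoint.** Let $u=(w,s)$ be regular and $J=\nabla_wG(u)$. Then $\|J^{-1}\|\le1/\eta$. By (R), the first two derivatives of $G$ are bounded by $1/\eta$ on the complex ball of radius $\eta^3$ around $u$. In particular $\|\nabla_wG-J\|\le\eta^2$ there.

The map $\omega\mapsto\omega-J^{-1}G(\omega,s)$ is thus an $\eta$-contraction near $w$, and it moves $w$ by at most $\eta^9$. It has a real fixed point $w^*$ with $\|w^*-w\|\le2\eta^9$. This zero of $G(\cdot,s)$ is nondegenerate, so $w^*=\xi(s)$ for some branch. As $\varphi'(s)=\partial_s\Phi(\xi(s),s)$, we get
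$$|\varphi(s)-\Phi(u)|\le\eta^8,\qquad|\varphi'(s)-\partial_s\Phi(u)|\le\eta^8.\tag{A.2}$$
The Newton errors satisfy $e_{i+1}\le\eta^{-2}e_i^2$. Hence the computed point has $\|w'-w^*\|\le\eta^{12n}$.

For complex $v,\sigma$ with $\|v-w\|\le\eta^6$ and $|\sigma|\le\eta^6$, consider the map
$$\omega\mapsto\omega-J^{-1}\big(G(\omega,s+\sigma)-G(v,s)\big).$$
It is an $\eta$-contraction on $\|\omega-w\|\le\eta^3/2$, and it moves $w$ by at most $2\eta^4$. Its fixed point $\omega(v,\sigma)$ is therefore holomorphic in $(v,\sigma)$. By uniqueness, $\omega(w^*,\sigma)=\xi(s+\sigma)$ for small $\sigma$.

By Cauchy's estimates, the coefficient of $\sigma^j$ in $\omega(v,\sigma)$ is $\eta^{-6j-6}$-Lipschitz on $\|v-w\|\le\eta^6/2$. So for $|\sigma|\le1$, the computed polynomial $\pi$ differs from the Taylor polynomial of $\xi$ at $s$ by at most $(n+1)\eta^{6n-6}\le\eta^{13}$.

Put $\varrho=\operatorname{dist}(s,\Sigma)\ge\eta$, and let $c$ be the constant of Lemma A.2. For $|\sigma|\le c\varrho/2$, the Taylor remainder of $\xi$ is at most $C2^{-n}\le C\eta^{14}$. Thus
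$$\|\pi(\sigma)-\xi(s+\sigma)\|\le\eta^{12}\qquad\text{for }|\sigma|\le c\varrho/2.\tag{A.3}$$
For $k=1$, (A.2) and (A.3) are trivial.

**Step 4: counting regular checkpoints.** Suppose the return test fails at this checkpoint. By (A.2) and the choice of $\Sigma$, we have $|\varphi'|>\delta/4$ on the whole component $I$ containing $s$. By symmetry assume $\varphi'<-\delta/4$ on $I$.

One of the trial lengths satisfies $\sigma\in[c\varrho/4,c\varrho/2]$. Since $\varphi(s+\sigma)<\varphi(s)$, property (R) applies at $(\xi(s+\sigma),s+\sigma)$. By (A.3), the corresponding candidate lies in $\Omega$, has $\|G\|\le\eta^{10}$, and has value at most $\varphi(s+\sigma)+\eta^8$.

Let a later regular checkpoint belong to the same branch and interval, at position $s'$. By (M) and (A.2),
$$\varphi(s')\le\varphi(s+\sigma)+2\eta^8<\varphi(s+\sigma/2).$$
The last inequality holds because $\delta\sigma/8>2\eta^8$. Hence $s'>s+c\varrho/8$.

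The intervals $[s,s+c\varrho/8]$ attached to the failing checkpoints of this branch over $I$ are therefore disjoint. The function $1/\operatorname{dist}(\cdot,\Sigma)$ has integral at least $c/9$ over each. They all lie in $I\cap\{\operatorname{dist}(\cdot,\Sigma)\ge\eta/2\}$, where its integral is at most $2\log(2/\eta)$. Summing over branches and intervals, the test fails at no more than $Cn$ regular checkpoints.

**Step 5: cost and probability.** A completed round has $n+1$ failed tests. By Steps 2 and 4, the number of rounds is at most a constant $C_1$, as long as the recursive calls succeed. Each call uses fresh randomness. A union bound over the first $C_1$ calls gives total failure probability at most $\delta^2+C_1\eta^{10}\le\delta$.

The map $G$ is given by a formula of bounded length in arithmetic operations, square roots and exponentials. For each of these operations, the usual recurrences give the $j$th Taylor coefficient of the output in $O(j)$ operations.

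To find the $j$th coefficient of $\pi$, first set it to zero and compute the $j$th coefficient of $G(\pi(\sigma),s+\sigma)$. Then multiply by $-\nabla_wG(w',s)^{-1}$ and update the intermediate coefficients. So $\pi$ costs $Cn^2$ operations, and so does the evaluation of all candidates. A round costs $Cn^3$ operations plus one recursive call. Both are at most $C\log^3(1/\delta)$. ∎

### A.4 Conclusion

The definition of $\Psi_{t,0}$ and the Lipschitz continuity of $F$ on $\mathcal C$ give, for $u\in\Omega$ and $x\in\mathcal C$,
$$F(x(u))\le\Psi_{t,0}(u)+Ct,\qquad\Psi_{t,0}\big((1-t)u(x)\big)\le F(x)+Ct.\tag{A.4}$$
The second inequality uses $1-(1-t)^2\ge t$. As $F\le C$ on $\mathcal C$, Proposition A.3 applies to every call of the curved thread with one fixed $H$, provided $\epsilon\le\epsilon_0(\Lambda)$.

Let $u$ and $u^+$ be the outputs of two consecutive successful calls. The return test failed between them. By (A.1) and (A.4),
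$$\Psi_{t,0}(u^+)\le F(S(x'))+Ct\le\Psi_{t,0}(u)-\frac{\epsilon^2}{2\Lambda}+Ct .$$
By Lemma A.1, the values of $\Psi_{t,0}$ on $\{\|\nabla\Psi_{t,0}\|\le t\}$ lie in at most $C$ intervals of total length at most $Ct$. Since $t=\epsilon^3$, for small $\epsilon_0$ each interval is visited at most once.

Thus, with probability at least $1-C\epsilon^3$, the curved thread returns after at most $C$ calls and $C\log^3(1/\epsilon)$ operations. On the remaining event, the plain thread limits the cost to $C\epsilon^{-2}$. For $\epsilon>\epsilon_0$, the plain thread alone has bounded cost. Taking expectations proves the theorem. ∎

## B Proof of Theorem 3.2

Fix an epoch. Write $Q=q+h$, $G_j=\nabla q(W_j)$ and $\tilde h(V)=h(X_0+V)-h(X_0)$. Put $b=\max\{r,\|V_k\|\}$. Note that $Q(X_0)=F(x)$, $\kappa=\Gamma r^2/K^2$ and $r\le1$.

The points $X_{j-1}$ and $W_j$ are convex combinations of $X_0+V_0,\dots,X_0+V_{j-1}$. For $j\le k$ they therefore lie in $\operatorname{dom}h$, within distance $r$ of $X_0$. Convexity also gives $X_k\in\operatorname{dom}h$ and
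$$h(X_k)-h(X_0)\le\frac1K\sum_{j\le k}\tilde h(V_j).\tag{B.1}$$

**The smooth term.** Let $q_0$ be the quadratic Taylor polynomial of $q$ at $X_0$, with Hessian $H$. The midpoint rule is exact for quadratics, so
$$q_0(X_j)-q_0(X_{j-1})=\frac1K\langle\nabla q_0(W_j),V_j\rangle+\frac1{2K^2}\langle H(V_j-V_{j-1}),V_j\rangle .$$
Since $H$ is symmetric and $V_0=0$,
$$2\sum_{j\le k}\langle H(V_j-V_{j-1}),V_j\rangle=\langle HV_k,V_k\rangle+\sum_{j\le k}\langle H(V_j-V_{j-1}),V_j-V_{j-1}\rangle .$$

Within distance $r$ of $X_0$, the remainder $e=q-q_0$ satisfies $|e|\le\rho r^3/6$ and $\|\nabla e\|\le\rho r^2/2$. On the whole domain, $\|\nabla^2e\|\le2\Gamma$. Expanding $e$ at $X_{k-1}$ gives
$$e(X_k)\le\frac{\rho r^3}6+\frac{\rho r^2b}2+\frac{\Gamma\|V_k\|^2}{K^2}.$$
Replacing each $\nabla q_0(W_j)$ by $G_j$ costs at most $\rho r^2b/2$ in total. Therefore
$$q(X_k)-q(X_0)\le\frac1K\sum_{j\le k}\langle G_j,V_j\rangle+\frac\Gamma{K^2}\Big(\frac54\|V_k\|^2+\frac14\sum_{j\le k}\|V_j-V_{j-1}\|^2\Big)+\frac76\rho r^2b.\tag{B.2}$$

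**The proximal steps.** For every $V$, optimality of $V_j$ gives
$$\langle G_j,V_j-V\rangle+\tilde h(V_j)-\tilde h(V)\le\frac{2\Gamma}K\big(\|V-V_{j-1}\|^2-\|V-V_j\|^2-\|V_j-V_{j-1}\|^2\big).\tag{B.3}$$
Sum over $j$, divide by $K$, and add (B.1) and (B.2). This yields
$$Q(X_k)-Q(X_0)\le\frac1K\sum_{j\le k}\big(\langle G_j,V\rangle+\tilde h(V)\big)+\frac\Gamma{K^2}\Big(2\|V\|^2-2\|V-V_k\|^2+\frac54\|V_k\|^2+\frac7{30}rb\Big).\tag{B.4}$$
If $\|V_k\|>r$, the choice $V=0$ gives $Q(X_k)\le Q(X_0)-\kappa/2$. Since $F\le Q$, a new epoch then starts.

**The last epoch.** In an epoch that returns we thus have $k=K$, $b=r$ and $Q(X_K)>Q(X_0)-\kappa/2$. Let $\bar G$ be the mean of the $G_j$, and put $\psi(V)=\langle\bar G,V\rangle+\tilde h(V)$. By (B.4), $\psi\ge-4\kappa$ on the ball of radius $r$. Since $\psi$ is convex and $\psi(0)=0$,
$$\psi(V)\ge-8\kappa/r=-40\rho r^2\qquad\text{for }\|V\|\le2 .$$

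Inequality (B.3) with $V=0$, together with $\|G_j-\bar G\|\le2\Gamma r$, gives $\psi(V_j)\le4\Gamma r^2$. By convexity $\psi(\bar W-X_0)\le4\Gamma r^2$. Since $\nabla q_0$ is affine, we also have $\|\nabla q(\bar W)-\bar G\|\le\rho r^2$. These three bounds and $\Gamma\le\rho$ give
$$\chi(\bar W)\le4\Gamma r^2+40\rho r^2+\rho r^2\le45\rho r^2\le\epsilon .$$
The last inequality holds because $r\le\sqrt{\epsilon/\rho}/20$.

**The phases.** Write $\bar W=(\bar x,\theta)$ and $\zeta=e^{-i\theta}\odot Z(\bar x)$. Varying only $\theta$ in the definition of $\chi$ gives
$$2\|y\odot\operatorname{Im}\zeta\|=\|\nabla_\theta q(\bar W)\|\le\epsilon .$$
Integrating $\nabla q$ from $X_0$ to $\bar W$ gives $Q(\bar W)-Q(X_0)\le\psi(\bar W-X_0)+2\Gamma r^2\le6\Gamma r^2$. The epoch did not restart at $\bar x$, so $F(\bar x)>Q(X_0)-\kappa/2$. Hence
$$2\sum_my_m(|\zeta_m|-\operatorname{Re}\zeta_m)=Q(\bar W)-F(\bar x)\le7\Gamma r^2\le\epsilon .$$
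All terms of this sum are nonnegative. The last two displays therefore give $\|y\odot(\zeta-|\zeta|)\|\le\epsilon$, which is the second claim.

Finally, every epoch but the last lowers $F$ by $\kappa/2$, so there are at most $K(1+2\Delta/\kappa)$ iterations. The assumption $\epsilon\le\Gamma^2/\rho$ gives $K\le3\Gamma^{1/2}(\rho\epsilon)^{-1/4}$ and $r\ge\sqrt{\epsilon/\rho}/45$. Substituting $\kappa=5\rho r^3$ yields the stated bound. ∎
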